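# Sharp Gap Bounds for Well-Conditioned Exp-Synergistic Potential Functions on $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On its flow set, an exp-synergistic family of potential functions on $SO(3)$ has gradients bounded above and below by multiples of the Euclidean attitude distance. We ask how large its gap can be when the lower bound is normalized and the ratio of the two bounds is at most $\kappa>1$. We show that the gap never exceeds $2\kappa(\kappa-1)/(3\kappa-1)$. This value is the exact supremum with four modes when $\kappa^2\le 9/8$, and for any $\kappa$ with sufficiently many modes. With two or three modes, as $\kappa\to1$, the supremum is only $\exp\big(-\pi/(2\sqrt{\kappa^2-1})\big)$, up to a factor polynomial in $\kappa-1$. The same two orders govern the measurement error at which the switching mechanism starts to chatter.

*Key words:* Attitude control; Hybrid feedback; Synergistic gap; Performance limitations.

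## 1 Introduction

Global attitude stabilization is constrained by the topology of the rotation group, on which no continuous time-invariant feedback has a globally asymptotically stable equilibrium (Bhat and Bernstein, 2000). Synergistic hybrid feedback (Mayhew and Teel, 2011, 2013) avoids this obstruction by switching, with hysteresis, among the gradients of finitely many potential functions. Each potential defines a *mode*, and the admissible hysteresis width is the *gap* of the family.

Much of the later work has looked for families with few modes and a computable gap. Berkane and Tayebi (2017) obtained explicit gaps for warped trace functions, and Tong and Cheng (2023) treated further cases using several warping directions. Other hybrid designs rely on non-central families (Lee, 2015) or on a continuous auxiliary variable (Wang and Tayebi, 2022).

Berkane, Abdessameud and Tayebi (2017) introduced *exp-synergism* in order to obtain exponential convergence from central families. Its main requirement is that, on the flow set, the norm of each gradient lies between two multiples of the attitude distance. The ratio $\kappa$ of these multiples compares the peak proportional gain of the controller with the guaranteed one. Their design starts from the non-smooth potential of Lee (2012), for which $\kappa=1$, and warps it in six directions. Warping creates a gap, but it also increases $\kappa$.

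These works estimate the gap of particular constructions. Here we optimize it over all exp-synergistic families with a given $\kappa$ and a given number of modes. We are not aware of earlier upper bounds for this problem. With the normalization of Section 2.4, the contributions are as follows.

- We prove that the gap is at most $2\kappa(\kappa-1)/(3\kappa-1)$ for any number of modes. Explicit families approach this value with four modes if $\kappa^2\le9/8$, with six if $\kappa^2\le3/2$, and with finitely many for every $\kappa$.
- We prove that, with at most three modes, the gap is $O(\lambda^2e^{-\pi/(2\lambda)})$, where $\lambda=\sqrt{\kappa^2-1}$.
- For all small $\lambda$, we construct two continuously differentiable potentials with gap at least $\lambda^{55}e^{-\pi/(2\lambda)}$. Thus two modes suffice for every $\kappa>1$, and the constant $\pi/2$ is sharp.
- We show that the gap determines, up to factors that stay bounded as $\kappa\to1$, the measurement error that makes the switching mechanism chatter.

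The exponential arises because a nearly shortest path can change direction only along a slow logarithmic spiral. This mechanism is classical for bi-Lipschitz maps (John, 1961; Freedman and He, 1988; Astala et al., 2015), and we borrow the idea from that setting. The number four has the same topological origin as the four charts of a minimal atlas of $SO(3)$ (Grafarend and Kühnel, 2011).

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

We write $\mathbb S^n$ for the unit sphere of $\mathbb R^{n+1}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The angle between unit vectors is $\angle(\cdot,\cdot)$. The skew-symmetric matrix $[\omega]_\times$ represents the cross product with $\omega\in\mathbb R^3$, and $\mathrm{vex}$ is the inverse of $[\cdot]_\times$. Constants implied by $O(\cdot)$ are absolute.

### 2.2 Attitude representation

A rotation $R\in SO(3)$ corresponds to two unit quaternions $\pm Q$, and $I$ corresponds to $\pm\mathbf 1$. We write $Q=(\eta,\sqrt{1-\eta^2}\,u)$ with $u\in\mathbb S^2$ and use $(\eta,u)$ as coordinates. Functions on $SO(3)$ are identified with even functions on $\mathbb S^3$. The attitude distance and the potential of Lee (2012) are
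$$|R|_I^2=\tfrac14\mathrm{tr}(I-R)=1-\eta^2,\qquad V(R)=1-\sqrt{1-|R|_I^2}=1-|\eta|,$$
so that $\frac12|R|_I^2\le V\le|R|_I^2$.

It is convenient to multiply the round metric of $\mathbb S^3$ by $|R|_I^2$. This gives
$$g=d\eta^2+(1-\eta^2)^2\,du^2,\tag{1}$$
which is Riemannian away from $\pm\mathbf 1$. Let $d$ be the associated distance, on $\mathbb S^3$ or on $SO(3)$. Then $d(Q,\mathbf 1)=1-\eta$ and $d(R,I)=V(R)$. The Frobenius metric of $SO(3)$ is eight times the round metric, so the norms of the two gradients of a function $f$ are related by
$$|\nabla f|_g^2=8\|\nabla f\|_F^2/|R|_I^2,\qquad R\ne I.\tag{2}$$

### 2.3 Exp-synergistic potential functions on $SO(3)$

Given continuous functions $U_1,\dots,U_N$ on $SO(3)$ and $\delta>0$, set
$$m=\min_qU_q,\qquad C_q=\{U_q-m\le\delta\},\qquad D_q=\{U_q-m\ge\delta\}.$$

**Definition 1** (Berkane et al., 2017). The family $(U_q)$ is *exp-synergistic with gap exceeding $\delta$* if each $U_q$ is $\mathcal C^1$ near $C_q$ and there are constants $\alpha_1,\dots,\alpha_4>0$ such that
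$$\alpha_1|R|_I^2\le U_q(R)\le\alpha_2|R|_I^2\quad\text{on }SO(3),\tag{3}$$
$$\alpha_3|R|_I^2\le\|\nabla U_q(R)\|_F^2\le\alpha_4|R|_I^2\quad\text{on }C_q.\tag{4}$$

If $U_q$ is only assumed $\mathcal C^1$ on $C_q$, an arbitrarily small decrease of $\delta$ makes it $\mathcal C^1$ near $C_q$. The distinction therefore does not affect the bounds below.

### 2.4 Models and problem statement

An exp-synergistic family stabilizes $\dot R=R[\omega]_\times$ through the feedback
$$\omega=-k_c\,\mathrm{vex}\big(R^\top\nabla U_q(R)\big)\ \text{ if }R\in C_q,\qquad q^+\in\arg\min_pU_p(R)\ \text{ if }R\in D_q,\tag{5}$$
where $k_c>0$. Multiplying the potentials and $\delta$ by a constant amounts to changing $k_c$. We therefore fix $\alpha_3=1/8$, which is the value for $V$.

For $\kappa>1$, a *$\kappa$-family with gap $\delta$* is a family satisfying Definition 1 with $\alpha_3=1/8$ and $\alpha_4=\kappa^2/8$. By (2), condition (4) becomes
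$$1\le|\nabla U_q|_g\le\kappa\quad\text{on }C_q\setminus\{I\}.\tag{6}$$
Equivalently, the gain $\|\omega\|/|R|_I$ in (5) stays between $k_c/4$ and $\kappa k_c/4$. Our objective is to determine
$$\Delta_N(\kappa)=\sup\{\delta:\ \text{there is a }\kappa\text{-family with }N\text{ modes and gap }\delta\}.$$
Without normalization, this is the supremum of $\delta/\sqrt{8\alpha_3}$ subject to $\alpha_4/\alpha_3\le\kappa^2$. It is nondecreasing in $\kappa$, and also in $N$ because a potential may be repeated. Throughout,
$$\lambda=\sqrt{\kappa^2-1},\qquad\delta^*=\frac{2\kappa(\kappa-1)}{3\kappa-1}.$$

## 3 Main results

We first give two upper bounds that hold for arbitrary families. We then construct families that show how sharp they are. The proofs are in the Appendix.

### 3.1 Upper Bounds on the Synergistic Gap

**Theorem 1.** *For every $N\ge2$ and $\kappa>1$, one has $\Delta_N(\kappa)\le\delta^*$.*

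**Theorem 2.** *There is an absolute constant $c_0$ such that, for every $\kappa>1$,*
$$\Delta_3(\kappa)\le c_0\,\lambda^2e^{-\pi/(2\lambda)}.$$

**Remark 1.** The exponent has a geometric meaning. With three modes, the Borsuk–Ulam theorem yields a descending path that starts in a direction at least a right angle away from the one it eventually follows. Hysteresis makes this happen at a length scale of at least $\delta$. By (6), the path can turn by only about $\lambda$ radians each time its length is multiplied by $e$. Turning through $\pi/2$ between the scales $\delta$ and $1$ therefore requires $\lambda\ln(1/\delta)\gtrsim\pi/2$.

### 3.2 Construction of Families with Nearly Optimal Gap

Let $\beta_0=\arccos(1/\kappa)$ and $v_0=2\kappa/(3\kappa-1)$, and use the coordinate $v=1-\eta$ on $\mathbb S^3$. Given $u_1,\dots,u_N\in\mathbb S^2$, define
$$t_q(u)=(2-v_0)\max\{0,\ \angle(u,u_q)-\tfrac\pi2+\beta_0\},\qquad
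w(t)=\begin{cases}\kappa\cos(\beta_0-t),&t\le\beta_0,\\ \kappa+\lambda(t-\beta_0),&t\ge\beta_0,\end{cases}$$
and, for $v\ge0$,
$$H_q=v+\min\{v,v_0\}\big(w(t_q(u))-1\big),\qquad G_q=\max\big\{\kappa v-\delta^*,\ \min\{\kappa v,H_q\}\big\}.\tag{7}$$

**Proposition 1.** *Suppose that the closed caps of angular radius $\arcsin(1/\kappa)$ about $u_1,\dots,u_N$ cover $\mathbb S^2$. Then, for each $\delta\in(0,\delta^*)$, the $N$ functions $\min\{G_q(Q),G_q(-Q)\}$ can be uniformly approximated by a $\kappa$-family with gap $\delta$.*

**Proposition 2.** *There is $\lambda_0>0$ such that, whenever $0<\lambda\le\lambda_0$, there exists a $\kappa$-family of two functions in $\mathcal C^1(SO(3))$ with gap $\lambda^{55}e^{-\pi/(2\lambda)}$.*

The vertices of a regular tetrahedron have covering radius $\arcsin\sqrt{8/9}$, and those of a regular octahedron have covering radius $\arcsin\sqrt{2/3}$. Combining the four statements gives the following result.

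**Theorem 3.**

*(a) The equality $\Delta_N(\kappa)=2\kappa(\kappa-1)/(3\kappa-1)$ holds if $N\ge4$ and $1<\kappa^2\le9/8$, and if $N\ge6$ and $1<\kappa^2\le3/2$. For any $\kappa>1$, it holds for all sufficiently large $N$.*

*(b) If $0<\lambda\le\lambda_0$, then*
$$\lambda^{55}e^{-\pi/(2\lambda)}\le\Delta_2(\kappa)\le\Delta_3(\kappa)\le c_0\lambda^2e^{-\pi/(2\lambda)}.$$

In particular, as $\delta\to0$, the infimum of $\alpha_4/\alpha_3-1$ over families with normalized gap $\delta$ is asymptotic to $2\delta$ with four or more modes. With two or three modes it is asymptotic to $\pi^2/(4\ln^2\delta)$.

**Remark 2.** The six potentials of Berkane et al. (2017, Proposition 1), with warping gain $k$, are $1-|\eta_q|$, where
$$\eta_q=\eta\sqrt{1-k^2(1-\eta^2)^2}-k(1-\eta^2)^{3/2}u^\top u_q.$$
By (1), $|\nabla\eta_q|_g=1+3k\eta\sqrt{1-\eta^2}\,u^\top u_q+O(k^2)$, so one may take $\kappa=1+3k+O(k^2)$. The lower bound on the gap given there is $k/\sqrt3+O(k^3)$, which is asymptotically $\delta^*/(3\sqrt3)$. That design therefore has the optimal order as $\kappa\to1$. Theorem 3 recovers the remaining factor with four modes, and shows that removing one more mode makes the gap exponentially small.

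## 4 Application to Attitude Tracking on $SO(3)$

Let a rigid body and its reference satisfy $\dot R=R[\Omega]_\times$ and $\dot R_d=R_d[\Omega_d]_\times$. With $\Omega=\Omega_d+R_d^\top\omega$, the error $\tilde R=RR_d^\top$ obeys $\dot{\tilde R}=\tilde R[\omega]_\times$, and (5) applies to $\tilde R$.

Suppose that the switching rule in (5) is evaluated at a measurement that differs from $\tilde R$ by a rotation of angle at most $\varepsilon$. The measurement error may take a new value after each jump. Define the *chattering threshold* $\varepsilon^*$ as the infimum of those $\varepsilon$ for which, at some fixed true attitude, the error can trigger infinitely many consecutive jumps. This quantity depends only on the switching rule, so it is the same for torque-level controllers that use this rule.

**Corollary 1.** *For a $\kappa$-family with gap $\delta$, used in (5) with hysteresis width $\delta$,*
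$$\frac{\delta}{2\kappa}\le\varepsilon^*\le2\sqrt\kappa\,\delta.$$
*Hence, as $\kappa\to1$, the supremum of $\varepsilon^*$ over $\kappa$-families with $N$ modes is of order $\kappa-1$ if $N\ge4$. It equals $\exp\big(-\frac{\pi}{2\lambda}+O(\ln\frac1\lambda)\big)$ if $N\in\{2,3\}$.*

## 5 Conclusion

When the two gradient bounds of an exp-synergistic family are close, four modes achieve everything that any number of modes can achieve, and the optimal gap has a closed form. Two modes still suffice for stabilization, but their gap is exponentially small and a third mode improves it by at most a polynomial factor.

The power of $\lambda$ in Theorem 3(b) remains open, as does the value of $\Delta_4(\kappa)$ for large $\kappa$. We have not computed $c_0$ or $\lambda_0$. The bounds concern families satisfying Definition 1, and do not cover controllers whose potentials depend on additional continuous states.

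## A Proof of Theorem 1

In Appendices A and B, lengths and gradients refer to $g$. Fix a $\kappa$-family with gap $\delta$ and put $\hat U_q=\min\{U_q,m+\delta\}$. A *descent path* from $Q\in\mathbb S^3$ is a unit-speed path $\gamma:[0,L]\to\mathbb S^3$ from $Q$ to $\mathbf 1$ or $-\mathbf 1$ such that
$$m(\gamma(s))\le m(Q)-s,\qquad0\le s\le L.\tag{A.1}$$

**Lemma 1.** *The functions $m$ and $\hat U_q$ are $\kappa$-Lipschitz for $d$, every point has a descent path, and $V\le m\le\hat U_q\le\kappa V$.*

*Proof.* Near any point, $m$ is the minimum of those $U_q$ that are minimal at that point. They satisfy (6) nearby, so $m$ is $\kappa$-Lipschitz.

Along a path that avoids $D_q$, we have $\hat U_q=U_q$ and (6) applies. Any other path can be split at its first and last points in $D_q$, where $\hat U_q=m+\delta$. Thus $\hat U_q$ is $\kappa$-Lipschitz. Since it vanishes at $I$, we get $\hat U_q\le\kappa V$.

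Starting from $Q$ in a minimal mode $q$, follow a solution of $\dot\gamma=-\nabla U_q/|\nabla U_q|_g$, which exists by Peano's theorem. On reaching $D_q$, switch to a minimal mode and continue. The active potential decreases at rate at least one and drops by $\delta$ at each switch. The length and the number of switches are therefore finite, and a maximal such path ends at $\pm\mathbf 1$. It satisfies (A.1), whence $V(Q)\le L\le m(Q)$. ∎

Let $\mu$ be the minimum of $m$ on $\{V=1\}$, and choose $R_0$ in this set and $q$ with $U_q(R_0)=\mu$. The rotations about the axis of $R_0$ form a non-contractible loop through $I$ and $R_0$. By Lemma 1, on this loop
$$\hat U_q\le\min\{\kappa V,\ \mu+\kappa(1-V)\}\le c:=(\kappa+\mu)/2.$$

Suppose that the compact set $K=\{\hat U_q\le c\}$ does not meet $D_q$. Then $\hat U_q=U_q$ is $\mathcal C^1$ near $K$ and has no critical point in $K\setminus\{I\}$. The flow of a smooth approximation of its negative gradient, cut off near $I$, deforms the loop into $\{\hat U_q\le1/2\}$. This set lies in the ball $\{V\le1/2\}$, a contradiction.

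Hence there is a point where $m+\delta=\hat U_q\le c$. At this point $m+\delta\le\kappa V\le\kappa m$, so
$$\delta\le(1-1/\kappa)(m+\delta)\le(1-1/\kappa)\,c.$$
Its distance to $\{V=1\}$ is $1-V$, so also $\mu-\kappa(1-V)\le m\le\kappa V-\delta$. This gives $\mu\le\kappa-\delta$ and $c\le\kappa-\delta/2$. Therefore $\delta\le(1-1/\kappa)(\kappa-\delta/2)$, which is $\delta\le\delta^*$. ∎

## B Proof of Theorem 2

Let $B=\{|\eta|\le1/4\}\subset\mathbb S^3$. By compactness, there is an absolute $r_0\in(0,1/4]$ such that geodesic polar coordinates $(r,\xi)$ about any point of $B$ are valid for $r\le r_0$ and satisfy
$$g\ge dr^2+\Big(\frac r{1+r}\Big)^2d\xi^2.\tag{B.1}$$
If $\lambda>r_0/2$, the theorem follows from $\delta^*\le\lambda^2$ by enlarging $c_0$. We assume from now on that $\lambda\le r_0/2$.

**Lemma 2.** *Let $\gamma$ be a descent path from $Q\in B$ that ends at $+\mathbf 1$. If $\eta(\gamma(\rho))\le\eta(Q)$ for some $\rho\in(0,\lambda]$, then $\rho=O(e^{-\pi/(2\lambda)})$.*

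*Proof.* Put $\eta_0=\eta(Q)$ and $r(s)=d(Q,\gamma(s))$, and note that $L\ge3/4>r_0$. By (A.1) and Lemma 1,
$$s/\kappa\le r(s)\le s.\tag{B.2}$$
For $0<s\le r_0$, let $\vartheta(s)$ be the angle at $Q$ between $\nabla\eta$ and the minimizing geodesic to $\gamma(s)$.

*Rate of turning.* The Cauchy–Schwarz inequality gives $\dot r+\lambda\sqrt{1-\dot r^2}\le\kappa$. Together with (B.1), this yields almost everywhere
$$|\dot\vartheta|\le\Big(1+\frac1r\Big)\sqrt{1-\dot r^2}\le\Big(1+\frac1r\Big)\frac{\kappa-\dot r}{\lambda}.$$
By (B.2),
$$\int_\rho^{r_0}\frac{\kappa-\dot r}{r}\,ds\le\kappa^2\ln\frac{r_0}\rho-\ln\frac{r_0}{\kappa\rho}=\lambda^2\ln\frac{r_0}\rho+\ln\kappa,$$
$$\int_\rho^{r_0}(\kappa-\dot r)\,ds\le\kappa r_0-r(r_0)\le\lambda^2r_0.$$
Since $\ln\kappa\le\lambda^2/2$, we obtain
$$\vartheta(\rho)-\vartheta(r_0)\le\lambda\ln(r_0/\rho)+\lambda.\tag{B.3}$$

*End directions.* Consider a unit-speed geodesic of length $r\le r_0$ leaving $Q$ at angle $\vartheta$ to $\nabla\eta$. By (1), it satisfies $\ddot\eta=-2\eta(1-\dot\eta^2)/(1-\eta^2)$, so $|\ddot\eta|\le2$. Moreover, $(1-\eta^2)\sqrt{1-\dot\eta^2}$ is constant, so $\sqrt{1-\dot\eta^2}\ge\frac{15}{16}\sin\vartheta$. At its endpoint, therefore,
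$$|\eta-\eta_0-r\cos\vartheta|\le r^2,\qquad\eta-\eta_0\le r\big(1-\tfrac14\sin^2\vartheta\big).\tag{B.4}$$

At $s=\rho$, the first inequality gives $\cos\vartheta(\rho)\le\lambda$. Thus $\vartheta(\rho)\ge\pi/2-2\lambda$.

Next, $L\le m(Q)\le\kappa(1-|\eta_0|)\le1-\eta_0+\lambda^2$. Since $\gamma$ ends at $+\mathbf 1$, we also have $1-\eta(\gamma(r_0))\le L-r_0$. Hence
$$\eta(\gamma(r_0))-\eta_0\ge r_0-\lambda^2>r_0^2.$$
By (B.4), $\cos\vartheta(r_0)>0$ and $\sin\vartheta(r_0)\le2\lambda/\sqrt{r_0}$, so $\vartheta(r_0)\le\pi\lambda/\sqrt{r_0}$. Substitution in (B.3) gives
$$\ln\frac{r_0}\rho\ge\frac\pi{2\lambda}-3-\frac\pi{\sqrt{r_0}}.\qquad∎$$

Now let $N=3$. We may assume that the lower inequality in (6) is strict. Indeed, we can multiply the family by a factor slightly larger than one, and the bound to be proved is continuous in $\kappa$.

A partition of unity, followed by normalization, gives a smooth unit vector field $X_q$ on $SO(3)\setminus(D_q\cup\{I\})$ with $dU_q(X_q)<-1$. Lift it to $\mathbb S^3$. Its flow $\Phi_q^s$ commutes with $Q\mapsto-Q$. Set
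$$\rho=\min\{\lambda,\ \delta/\lambda^2\},\qquad A_q=\{Q\in\mathbb S^3:U_q(Q)=m(Q)\}.$$
Along the trajectory from $Q\in A_q\cap B$, we have $m(Q)-\kappa s\le m\le U_q\le m(Q)-s$. For $s\le\rho$, this gives $U_q-m\le(\kappa-1)\rho\le\delta/2$, and also $|\eta|\le1/2$. The trajectory thus exists up to $s=\rho$, and Lemma 1 extends it to a descent path $\gamma_Q$. Define the continuous odd function
$$f_q(Q)=\eta(\Phi_q^\rho(Q))-\eta(Q),\qquad Q\in A_q\cap B.$$

We claim that some descent path satisfies the hypotheses of Lemma 2 with this $\rho$. Suppose not. Then:

- $f_q$ has no zero, since at a zero either $\gamma_Q$ or $-\gamma_Q$ would qualify.
- $f_q(Q)>0$ when $\eta(Q)=1/4$, since $\gamma_Q$ then has length at most $3\kappa/4<5/4$ and must end at $+\mathbf 1$.

Consequently, the nonempty closed sets
$$F_q=\{Q\in A_q:\eta\ge1/4\}\cup\{Q\in A_q\cap B:f_q(Q)\ge0\}$$
satisfy $F_q\cap(-F_q)=\emptyset$ and $F_q\cup(-F_q)=A_q$. The sets $A_q$ cover $\mathbb S^3$, so
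$$Q\mapsto\big(d(Q,F_q)-d(-Q,F_q)\big)_{q=1,2,3}$$
is a continuous odd map $\mathbb S^3\to\mathbb R^3$ without zeros. The Borsuk–Ulam theorem excludes such a map, which proves the claim.

Lemma 2 now gives $\rho=O(e^{-\pi/(2\lambda)})$. For $\lambda$ below an absolute constant, this forces $\rho<\lambda$, and hence $\delta=\lambda^2\rho$. The remaining values of $\lambda$ are again covered by Theorem 1. ∎

## C Proof of Proposition 1

Note that $2/3<v_0<1$ and $\delta^*=(\kappa-1)v_0=2\kappa(1-v_0)$. In the coordinates $(v,u)$, the antipodal map is $(v,u)\mapsto(2-v,-u)$, and $g=dv^2+\varrho(v)^2du^2$ with $\varrho(v)=v(2-v)$. The function $w$ increases from $w(0)=1$ and satisfies $|w'|\le\lambda$.

Put $E_q=\kappa v-G_q$. Then $0\le E_q\le\delta^*$ and $v\le G_q\le\kappa v$. We establish three properties.

**(P1)** *Almost everywhere on $0<v<2-v_0$, one has $\partial_vG_q\ge1$ and $|\nabla G_q|_g\le\kappa$.*

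It suffices to check $H_q$ where $H_q<\kappa v$. If $v<v_0$, then $H_q=vw$ and $t_q<\beta_0$. Hence $\partial_vH_q=w\ge1$ and
$$|\nabla H_q|_g^2\le w^2+\Big(\frac{2-v_0}{2-v}\Big)^2w'^2\le w^2+w'^2=\kappa^2.$$
If $v_0<v<2-v_0$, then $\partial_vH_q=1$ and $|\nabla H_q|_g^2\le1+\lambda^2\varrho(v_0)^2/\varrho(v)^2\le\kappa^2$.

**(P2)** *For $v\ge v_0$, one has $\max_pE_p(v,u)=\delta^*$.*

The covering assumption gives $p$ with $t_p(u)=0$. Then $H_p=v\le\kappa v-\delta^*$.

**(P3)** *For $v_0\le v\le2-v_0$, at least one of $E_q(v,u)$ and $E_q(2-v,-u)$ is zero.*

If $E_q(v,u)>0$, then $v_0(w-\kappa)<(\kappa-1)(v-v_0)$. Since
$$(\kappa-1)/\lambda=\tan(\beta_0/2)\le2\beta_0/\pi\le v_0\beta_0,$$
this implies $t_q(u)<\beta_0(1+v-v_0)$. If both values were positive, adding the two inequalities would give $t_q(u)+t_q(-u)<2\beta_0(2-v_0)$. This contradicts $\angle(u,u_q)+\angle(-u,u_q)=\pi$.

It remains to smooth the functions. Fix a small $\epsilon>0$. Let $\bar G_q(v,u)$ be the average of $G_q(sv,Su)/s$ against a smooth probability density in $(s,S)\in(1,\infty)\times SO(3)$, compactly supported close to $(1,I)$. Then $\bar G_q$ is smooth for $v>0$ and lies between $v$ and $\kappa v$. Also, $\bar E_q=\kappa v-\bar G_q$ lies in $[0,\delta^*]$.

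The constraints in (P1) are convex, and $\varrho(sv)\le s\varrho(v)$ for $s\ge1$. For a sufficiently concentrated density, $\bar G_q$ therefore satisfies these constraints on $0<v\le1+(1-\epsilon)(1-v_0)$, and $|\bar E_q-E_q|\le\epsilon$ on $\mathbb S^3$. Define
$$\tilde G_q=\kappa v-(1-\epsilon)\bar E_q,\qquad U_q(Q)=\min\{\tilde G_q(Q),\tilde G_q(-Q)\}.$$
As a convex combination of $\kappa v$ and $\bar G_q$, the function $\tilde G_q$ satisfies the same constraints on the same range. Moreover, $V\le U_q\le\kappa V$, which gives (3).

If the minimum is attained at $Q=(v,u)$, then $2\kappa(v-1)\le(1-\epsilon)\delta^*$, that is, $v\le1+(1-\epsilon)(1-v_0)$. Thus $U_q$ is smooth and satisfies (6) away from $I$ and from the ties $\tilde G_q(Q)=\tilde G_q(-Q)$. By (2) and (3), it is also $\mathcal C^1$ at $I$.

At a tie we have $v_0\le v\le2-v_0$. By (P3), we may choose the sign of $Q$ so that $E_q(Q)=0$. Then $U_q\ge\kappa v-\epsilon$, while (P2) gives $m\le\kappa v-(1-\epsilon)(\delta^*-\epsilon)$. For small $\epsilon$, it follows that $U_q-m>\delta$ at every tie. Hence $C_q$ contains no tie, and $(U_q)$ is the required family. ∎

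## D Proof of Proposition 2

The two one-sided gradients of $V$ along $\{\eta=0\}$ are opposite. We turn both through almost a right angle near a closed curve, so that they nearly agree there. The two modes can then exchange sides across this curve without creating a small gradient.

Let $\beta>0$ be sufficiently small, and put
$$\theta_*=\frac\pi2-\beta-\beta^2,\qquad c_*=\cos(\beta+\beta^2)=\sin\theta_*,\qquad\rho(\theta)=\beta^{20}e^{-\theta/\beta}.$$
Let $\mathbb H=\{X=(x,z):z\ge0\}$ and $\mathbf e(\theta)=(\sin\theta,\cos\theta)$. Call $p\in\mathbb R^2$ *admissible* if $c_*\le\|p\|\le1$ and $p_2\ge\beta^2/2$. Projection on the middle direction and on the vertical shows the following.

**(F)** Any average of vectors $\mathbf e(\theta)$, with $\theta$ in a subinterval of $[-\beta,\pi/2-\beta^2]$ of length at most $2\beta+2\beta^2$, is admissible.

### D.1 Turning a gradient in the half-plane

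**Lemma 3.** *For $0\le a\le b\le\theta_*$ there is $P_{a,b}:\mathbb H\to\mathbb R$, jointly $\mathcal C^1$ in $(a,b,X)$, such that:*

1. *$P_{a,b}=0$ for $\|X\|\ge1/2$;*
2. *$\mathbf e(a)+\nabla P_{a,b}$ is admissible everywhere, and equals $\mathbf e(b)$ for $\|X\|\le\rho(b-a)$;*
3. *$\mathbf e(a)+t\nabla P_{a,a}$ is admissible for $0\le t\le1$;*
4. *$\partial_aP_{a,b}$ and $\partial_bP_{a,b}$ are $O(\beta^{-5})$.*

*Proof.* We build a piecewise affine function on nested triangles and then smooth it.

*Angles.* Let $n=\lceil\beta^{-2}\rceil+1$ and $\nu=(b-a)/(n-1)\le2\beta^2$. For $1\le j\le n$, set $c_j=a+(j-1)\nu$ and $\theta_j^\pm=c_j\pm\beta$. Set also $\theta_0^\pm=a$ and $\theta_{n+1}^\pm=b$. For $0\le j\le n$, let $\phi_j^\pm=(\theta_j^\pm+\theta_{j+1}^\pm)/2$. All these angles lie in $[-\beta,\pi/2-\beta^2]$.

For $1\le j\le n$, the numbers
$$p_j^\pm=\pm(\tan\phi_{j-1}^\pm-\tan c_j),\qquad\bar p_j^\pm=\pm(\tan\phi_j^\pm-\tan c_j)$$
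lie in $[\beta/2,\,2\beta^{-2}]$. Put $\mu_1=\mu_n=\beta^4$ and, for $1<j<n$,
$$\mu_j=(1-\beta^2)\frac{p_j^+}{\bar p_j^+}=(1-\beta^2)\,\frac{\sin(\beta-\nu/2)}{\sin(\beta+\nu/2)}\,\frac{\cos\phi_j^+}{\cos\phi_{j-1}^+}.\tag{D.1}$$
For $1<j<n$, we have $\bar p_j^+\ge p_j^+$ and $\bar p_j^-\le p_j^-$. Consequently, for all $1\le j\le n$,
$$\mu_j\le1-\beta^2,\qquad\mu_j\bar p_j^\pm\le(1-\beta^2)p_j^\pm.\tag{D.2}$$

*Triangles.* Define $Y_j=(x_j,z_j)$ by $z_0=\beta^3$ and $z_j=\mu_jz_{j-1}$, with $Y_n$ parallel to $\mathbf e(b)$ and $Y_{j-1}-Y_j$ parallel to $\mathbf e(c_j)$. Let $T_j$ be the triangle with apex $Y_j$, base on $\{z=0\}$, left side parallel to $\mathbf e(\phi_j^+)$ and right side parallel to $\mathbf e(\phi_j^-)$.

At height $z\in[0,z_j]$, the sides of $T_{j-1}$ lie at horizontal distances $(z_{j-1}-z)p_j^\pm$ from the line $Y_{j-1}Y_j$. Those of $T_j$ lie at distances $(z_j-z)\bar p_j^\pm$. By (D.2), the differences are at least $\beta^3z_n/2$ at $z=0$ and at $z=z_j$, hence also in between.

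Thus $T_j\subset T_{j-1}$, and $T_j$ is at distance at least $\beta^5z_n/4$ from the slanted sides of $T_{j-1}$. The origin lies on the base of $T_n$, at horizontal distances $z_n\bar p_n^\pm$ from its slanted sides, so it has at least the same clearance.

The cosines in (D.1) telescope, and
$$\ln\frac{\sin(\beta+\nu/2)}{\sin(\beta-\nu/2)}\le\frac\nu{\beta-\beta^2}\le\frac\nu\beta+2\nu.$$
It follows that $z_n\ge c\,\beta^{13}e^{-(b-a)/\beta}$ for an absolute $c>0$. All the clearances therefore exceed $3\rho$, where $\rho=\rho(b-a)$.

*A piecewise affine function.* Define layer $0$ as $\mathbb H\setminus T_0$, layer $j$ as $T_{j-1}\setminus T_j$ for $1\le j\le n$, and layer $n+1$ as $T_n$. For $1\le j\le n$, the segment $Y_{j-1}Y_j$ cuts layer $j$ into a left and a right part.

Let $M(X)=\mathbf e(a)\cdot X$ on layer $0$. Let $M$ be affine with gradient $\mathbf e(\theta_j^+)$ on the left part of layer $j$, with gradient $\mathbf e(\theta_j^-)$ on the right part, and with gradient $\mathbf e(b)$ on $T_n$. Choose the constants successively, so that the pieces of layer $j+1$ agree at $Y_j$ with those of layer $j$.

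Two affine functions with gradients $\mathbf e(\theta)$ and $\mathbf e(\theta')$ that agree at a point also agree on the line through it parallel to $\mathbf e((\theta+\theta')/2)$. Every interface above has exactly this direction. Hence the choice of constants is consistent and $M$ is continuous.

*Smoothing.* Let $\varphi$ be a smooth probability density supported in the upper half of the unit disc, and set
$$P_{a,b}(X)=\int\big[M(X+\rho Y)-\mathbf e(a)\cdot(X+\rho Y)\big]\varphi(Y)\,dY.$$
The triangle $T_0$ contains the origin and has diameter at most $4\beta$, which gives property 1.

A disc of radius $\rho$ meets at most two layers, and they are consecutive. Their angles lie in an interval of length $2\beta+\nu$, so (F) applies. If $\|X\|\le\rho$, the average involves only $T_n$. This proves property 2. If $a=b$, all angles lie in $[a-\beta,a+\beta]$, and (F) gives property 3.

For property 4, let $\partial$ denote $\partial_a$ or $\partial_b$. By (D.1), $\partial\ln\mu_j=O(\beta^{-2})$, so $\partial z_j=O(\beta^{-1})$. The formulas
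$$x_j=z_n\tan b+\sum_{i>j}(z_{i-1}-z_i)\tan c_i,\qquad M(Y_j)=\mathbf e(a)\cdot Y_0-\cos\beta\sum_{i\le j}\frac{z_{i-1}-z_i}{\cos c_i}$$
show that each affine piece has parameter derivatives $O(\beta^{-5})$ on the unit disc. Being a continuous selection of these pieces, $M$ is $O(\beta^{-5})$-Lipschitz in $(a,b)$ there. Also, $|\partial\rho|=\rho/\beta$.

Near any given $(a,b,X)$, the integrand is $\mathcal C^1$ for almost every $Y$. Dominated convergence now gives both the joint regularity and property 4. ∎

### D.2 Merging two turning regions

Let $(t_1,t_2,\theta)$ be a smooth function of $y\in[-1,0]$, with derivative $O(1)$. As $y$ decreases, let it traverse the polygonal path
$$(0,1,0)\to(1,1,0)\to(1,1,\theta_*)\to(1,0,\theta_*)\to(1,0,0)\to(0,0,0).$$
Take it constant near $y=0$ and near $y=-1$, and equal to $(1,0,\theta_*)$ on $[-0.6,-0.4]$. With $h=h(y)=\rho(\theta)/4$, define
$$F_y(X)=t_1P_{0,\theta}(X)+t_2\,h\sum_\pm P_{\theta,\theta_*}\big(X/h\mp(2,0)\big).$$
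The two terms of the sum have disjoint supports, contained in $\{\|X\|\le3h\}$.

Along the path, either $t_1=1$ or $\theta=0$. By Lemma 3, $\mathbf e(0)+t_1\nabla P_{0,\theta}$ is therefore admissible, and it equals $\mathbf e(\theta)$ for $\|X\|\le4h$. Also, either $t_2\in\{0,1\}$ or $\theta=\theta_*$. A second use of Lemma 3 shows that $\mathbf e(0)+\nabla F_y$ is admissible everywhere. Property 4 and $|h'|=O(h/\beta)$ give $\partial_yF_y=O(\beta^{-5})$.

The radius $\rho_*=h\,\rho(\theta_*-\theta)=\frac14\beta^{40}e^{-\theta_*/\beta}$ does not depend on $\theta$. By property 2,
$$\mathbf e(0)+\nabla F_y(X)=\mathbf e(\theta_*)\quad\text{if}\quad\begin{cases}y\ge-0.6\ \text{ and }\ \|X\mp(2h,0)\|\le\rho_*,\quad\text{or}\\ |y+0.5|\le0.1\ \text{ and }\ \|X\|\le4h.\end{cases}\tag{D.3}$$

### D.3 Placement on the sphere

Let $x$ and $y$ be latitude and longitude on $\mathbb S^2$, and set
$$\sigma=\beta^{10},\qquad s=\sigma\rho(0)/4,\qquad r=\sigma\rho_*/4.$$
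On $J=\{|x|\le\sigma,\ -1\le y\le0\}$, define $\Psi(u,z)=\sigma F_y(x/\sigma,z/\sigma)$. This function vanishes near three sides of $J$. Near the side $y=0$ it equals
$$s\sum_\pm P_{0,\theta_*}\big((x\mp2s)/s,\ z/s\big).\tag{D.4}$$

Fix, independently of $\beta$, a smooth embedded arc in the closed northern hemisphere that avoids the pole. Choose it to begin eastward along the equator from $y=0$ to $y=1/2$, to end westward along the equator from $y=\pi+1/2$ to $y=\pi$, and to have no other point on the equator. Let $\Lambda$ be the arc obtained by adding $2s$ to its latitude.

For small $\beta$, the normal strip $T$ of half-width $s$ about $\Lambda$ is embedded and lies in $\{x\ge s\}$. It meets $J\cup(-J)$ only along its two ends. Let $\ell$ be the signed distance to $\Lambda$, positive on the left, and define
$$\Psi(u,z)=sP_{0,\theta_*}(\ell/s,z/s)\quad\text{on }T.$$
Extend $\Psi$ to $(-J)\cup(-T)$ by $\Psi(-u,z)=\Psi(u,z)$, and by zero elsewhere.

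At the start of $\Lambda$ we have $\ell=x-2s$, and at its end $\ell=2s-x$. These expressions match (D.4) and its antipodal copy. Hence $\Psi$ is $\mathcal C^1$ on $\mathbb S^2\times[0,\infty)$. Put $\ell=x$ on $J$, and $\ell(-u)=\ell(u)$ on the antipodal pieces. On each piece, $\nabla\ell$ is a unit vector tangent to $\mathbb S^2$.

For $\eta\ge-r$, define
$$W(\eta,u)=1-\eta-\Psi(u,\eta+r).$$
In the product metric $d\eta^2+du^2$, on each piece,
$$-\nabla W=p_1\nabla\ell+p_2\,\partial_\eta+O(\beta^5)$$
with $p$ admissible. The error comes from $\sigma\partial_yF_y$ and has no $\eta$ component. The perturbation vanishes for $\eta\ge\sigma$, and on $|\eta|\le\sigma$ the metric $g$ agrees with the product metric up to a factor $1+O(\sigma^2)$. Therefore
$$c_*-O(\beta^5)\le|\nabla W|_g\le1+O(\beta^5),\qquad\partial_\eta W\le-\beta^2/2.\tag{D.5}$$

Inside $J$, join the two graphs $x=\pm2\sigma h(y)$, $-1/2\le y\le0$, by the meridian segment at $y=-1/2$. This arc, its antipode, $\Lambda$ and $-\Lambda$ form a simple closed curve $\Gamma=-\Gamma$.

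The two graphs have slope $O(\sigma)$. A point of $J$ within distance $r$ of one of them thus differs from it in latitude by at most $2r$. Since $4r=\sigma\rho_*=s\rho(\theta_*)$, (D.3) and property 2 give $p=\mathbf e(\theta_*)$ whenever $\mathrm{dist}(u,\Gamma)\le r$ and $|\eta|\le r$. At such points,
$$dW(\nabla\ell)\le-c_*+O(\beta^5).\tag{D.6}$$

### D.4 The two potentials

The antipodal map exchanges the two discs bounded by $\Gamma$, since otherwise it would have a fixed point by Brouwer's theorem. Take the function equal to $+1$ on one disc and $-1$ on the other, and convolve it with a smooth radial kernel of radius $r$. The result $\varsigma$ is odd, with $|\varsigma|\le1$ and $\|\nabla\varsigma\|=O(1/r)$. Moreover, $|\varsigma|=1$ where $\mathrm{dist}(u,\Gamma)\ge r$.

Let $\zeta(\eta)$ be a fixed smooth cutoff, equal to one for $\eta\le1/4$ and to zero for $\eta\ge1/2$. With $\tau=\beta^4r$, set
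$$W_q=W+(-1)^q\tau\,\zeta(\eta)\varsigma(u),\qquad q=1,2.$$
The added term has gradient $O(\beta^4)$.

Let $\chi$ be smooth, even and convex, with $\chi(t)=|t|$ for $|t|\ge\tau/2$. On $|\eta|\le r$, let $W_{\rm ev}$ and $W_{\rm od}$ be the even and odd parts of $W$ in $\eta$. Define
$$U_q(Q)=\begin{cases}W_q(Q),&\eta\ge r,\\ W_{\rm ev}-\chi\big(W_{\rm od}+(-1)^q\tau\varsigma\big),&|\eta|\le r,\\ W_q(-Q),&\eta\le-r.\end{cases}$$
Since $W$ is even in $u$, these functions are even on $\mathbb S^3$. For $r/2\le\eta\le r$, (D.5) gives $W_{\rm od}\le-\beta^2r/4\le-2\tau$, so the middle expression equals $W_q$. Hence $U_q\in\mathcal C^1(SO(3))$. It equals $V$ for $|\eta|\ge1/2$ and is within $O(\sigma)$ of $V$ elsewhere, so (3) holds.

On $|\eta|\le r$, the gradient of $U_q$ is a convex combination of the gradients of $W_q(Q)$ and of
$$W_q(-Q)=W(-\eta,u)-(-1)^q\tau\varsigma(u).$$
Thus $|\nabla U_q|_g\le1+O(\beta^4)$ everywhere away from $I$. The lower bound $c_*-O(\beta^4)$ holds for $|\eta|\ge r$ by (D.5). For $|\eta|\le r$ there are three cases.

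- If $|W_{\rm od}+(-1)^q\tau\varsigma|\ge\tau/2$, the convex combination reduces to one gradient, and (D.5) gives the lower bound.
- If $\mathrm{dist}(u,\Gamma)\le r$, then (D.6) applies at both $(\eta,u)$ and $(-\eta,u)$. Hence $dU_q(\nabla\ell)\le-c_*+O(\beta^4)$. As $\nabla\ell$ has $g$-length at most one, the lower bound follows.
- Otherwise $|\varsigma|=1$ and $|W_{\rm od}-(-1)^q\tau\varsigma|>3\tau/2$. Then $U_q-U_{3-q}>\tau$.

Consequently, away from $I$,
$$c_*-O(\beta^4)\le|\nabla U_q|_g\le1+O(\beta^4)\qquad\text{on }\{U_q-m\le\tau\}.$$

Finally, take $\beta=\lambda-2\lambda^2$. The square of the ratio of these two bounds is
$$1+(\beta+\beta^2)^2+O(\beta^4)=1+\lambda^2-2\lambda^3+O(\lambda^4),$$
which is at most $\kappa^2$ for small $\lambda$. Dividing both potentials by the lower bound gives a $\kappa$-family with gap at least $\tau=\frac1{16}\beta^{54}e^{-\theta_*/\beta}$. Since $\theta_*/\beta=\pi/(2\lambda)+O(1)$, this exceeds $\lambda^{55}e^{-\pi/(2\lambda)}$ for small $\lambda$. ∎

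## E Proof of Corollary 1

Two measurements of the same attitude differ by a rotation of angle at most $2\varepsilon$, so their $d$-distance is at most $\varepsilon$. After a jump, the new mode $q$ has $\hat U_q-m=0$ at the first measurement. By Lemma 1, $\hat U_q-m\le2\kappa\varepsilon$ at the second. A further jump therefore requires $2\kappa\varepsilon\ge\delta$.

Conversely, let $R^*$ maximize $m$, so that $m(R^*)\ge1$. Given any mode $q$, follow the normalized ascending $g$-gradient of $U_q$ from $R^*$ until it meets $D_q$. After length $s$ we have $U_q\ge m(R^*)+s\ge m+s$, so this happens within length $\delta$.

Before that point, $1\le U_q\le\kappa V\le\kappa|R|_I^2$. The path thus has round length at most $\sqrt\kappa\,\delta$, and every $D_q$ contains an attitude within rotation angle $2\sqrt\kappa\,\delta$ of $R^*$. An error of this size can trigger a jump from every mode at $R^*$, and hence infinitely many consecutive jumps. The asymptotic statements follow from Theorem 3. ∎
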